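\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newcommand{\vt}{\vartheta}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\ahut}{\widehat{a}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\Bignorm}[1]{\Bigl\| #1 \Bigr\|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\labelenumi}{(\alph{enumi})}

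\begin{document}

\title[Volterra systems with kernels of positive type]
{Admissibility for Volterra systems with kernels of positive type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haak and Jacob proved that admissibility of an observation operator passes
from an exponentially stable semigroup to a Volterra system if the kernel is
$1$-regular and sectorial of angle $\theta<\pi/2$. We study the limits of this
theorem for real kernels that admit an exponentially bounded solution family.
It extends to all such kernels of angle $\pi/2$ if and only if the output
space is isomorphic to a Hilbert space. For every other output space it fails
for the Dirichlet Laplacian and a positive definite kernel uniformly close
to~$1$. For $1$-regular kernels of angle $\pi/2$ it holds if the semigroup is
analytic, and fails in general. For $\theta<\pi/2$ regularity is not needed,
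and the best constant grows like $1/\cos\theta$.
\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

We study the observed Volterra system
\begin{equation}\label{eq:V}\tag{V}
  x(t)=x_0+\int_0^t a(t-r)\,Ax(r)\,dr,\qquad y(t)=Cx(t).
\end{equation}
Throughout, $A$ generates an exponentially stable $C_0$-semigroup
$(T(t))_{t\ge0}$ on a complex Banach space $X$, and $C$ is a bounded operator
from $X_1=\cD(A)$, with the graph norm, into a complex Banach space $Y$.
Kernels are real-valued and satisfy $\int_0^\infty e^{-\eta t}|a(t)|\,dt<\infty$
for all $\eta>0$.

Our terminology is that of Pr\"uss \cite{Pruess}. Let
$\Sigma_\theta=\{z\ne0:|\arg z|<\theta\}$ and $\CC_+=\Sigma_{\pi/2}$, and let a
hat denote the Laplace transform. A kernel with
$\ahut(\CC_+)\subseteq\Sigma_\theta$ is {\em sectorial of angle $\theta$}. The
kernels of angle $\pi/2$ are those of {\em positive type}; they include all
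non-zero, real, continuous, positive definite functions. A kernel is
{\em $k$-regular} if $\la^j\ahut^{(j)}(\la)/\ahut(\la)$ is bounded on $\CC_+$
for $j\le k$. The system is {\em parabolic} if $(I-\ahut(\la)A)^{-1}$ exists and
is uniformly bounded on $\CC_+$.

By a {\em solution family} we mean a strongly continuous, exponentially bounded
family of operators $(S(t))_{t\ge0}$ that commute with $A$ and satisfy
$S(\cdot)x=x+a*AS(\cdot)x$ for $x\in\cD(A)$. Its Laplace transform is
\[
  H(\la)=\la^{-1}(I-\ahut(\la)A)^{-1}.
\]
A parabolic system with a $1$-regular kernel has a bounded solution family
\cite[Theorem I.3.1]{Pruess}.

\begin{definition}
We call $C$ {\em finite-time admissible} for $S$ if, for some $K,\eta>0$,
\[
  \norm{CS(\cdot)x}_{L^2(0,\tau;Y)}\le Ke^{\eta\tau}\norm{x},
  \qquad \tau>0,\ x\in\cD(A).
\]
\end{definition}

For $a\equiv1$ we have $S=T$. By exponential stability the condition then
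means that
\[
  \norm{C}_T:=\sup\bigl\{\norm{CT(\cdot)x}_{L^2(\RR_+;Y)}:
  x\in\cD(A),\ \norm x\le1\bigr\}<\infty,
\]
and we say that $C$ is {\em admissible for $T$}.

Admissibility for Volterra systems goes back to Jung \cite{Jung} and to Jacob
and Partington \cite{JP04,JP07}. Diagonal systems are treated in \cite{HJPP}.
Since much more is known for semigroups, one would like to deduce
admissibility for $S$ from admissibility for $T$. In Hilbert spaces, Chen
\cite{Chen} and Chen and Yi \cite{ChenYi} give sufficient conditions of this
kind for infinite-time exact observability and admissibility. For Banach
spaces there is the following result \cite[Theorem 3.1]{HJ}.

\begin{theorem}[Haak and Jacob]\label{thm:HJ}
If $a$ is $1$-regular and sectorial of angle $\theta<\pi/2$, then every $C$
that is admissible for $T$ is finite-time admissible for $S$.
\end{theorem}

No angle larger than $\pi/2$ can be allowed. Indeed, take $X=\ell^2$,
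$Ae_n=-4^ne_n$, $Y=\CC$, $Ce_n=2^n$ and $a(t)=t^{\beta-1}/\Gamma(\beta)$ with
$1<\beta<2$. Then $\norm C_T<\infty$, whereas by scaling
$\norm{CS(\cdot)e_n}_{L^2(0,1)}$ grows at least like $2^{n(1-1/\beta)}$. This
leaves the kernels of positive type. The proof in \cite{HJ} bounds
$\norm{CS(t)}$ by a multiple of $t^{-\theta/\pi}$ for small $t$, and this just
fails to be square integrable at $\theta=\pi/2$. Yet the conclusion is trivially
true for $a\equiv1$, whose angle is exactly $\pi/2$.

Our main result, Theorem~\ref{thm:main}, shows that the limiting case is decided
by the geometry of the output space. {\em Theorem~\ref{thm:HJ} extends to all
kernels of positive type that admit a solution family if and only if $Y$ is
isomorphic to a Hilbert space.} For every other $Y$ there is a parabolic
counterexample in which $A$ is the Dirichlet Laplacian on $L^2$ of a bounded
domain, $S$ is bounded, and $a$ is continuous, positive definite and uniformly
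as close to $1$ as we wish.

Either hypothesis on the kernel can nevertheless be relaxed on its own, for
every $Y$ (Theorem~\ref{thm:suff}). If $\theta<\pi/2$ and a solution family
exists, regularity is superfluous. If $a$ is $1$-regular and $T$ is analytic,
the angle $\pi/2$ is allowed. Analyticity cannot be dropped here, even for
kernels that are $k$-regular for every $k$ (Theorem~\ref{thm:regular}, with
$Y=L^q$ and $2<q<\infty$). Finally, the best constant in Theorem~\ref{thm:HJ},
taken over all spaces and all $1$-regular kernels of angle $\theta$, is of exact
order $1/\cos\theta$ as $\theta\to\pi/2$ (Theorem~\ref{thm:constant}).

The positive result for Hilbert spaces $Y$ is a form of Littlewood's
subordination principle \cite[Chapter 1]{Duren}, and we claim no novelty for
it. Composition operators have been applied to Volterra systems in
\cite{HJPP,Chen}. The Hilbert--Schmidt condition that we use for
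$\theta<\pi/2$ is familiar from vector-valued composition operators, see
\cite{LT}. The link with Hilbert spaces is Kwapie\'n's theorem \cite{Kwapien}.
The work lies in reproducing the Walsh system with a single scalar kernel and
a self-adjoint operator.

Section 2 collects the estimates that depend only on the kernel. Section 3
contains the sufficient conditions and the main result. The two further
examples are in Section 4. The letter $K$ stands for a positive constant whose
value may vary, and $\asymp$ denotes a two-sided estimate with such constants.
The circle $\TT$ carries normalised Lebesgue measure.

\section{Transfer of $L^2$-estimates}

In this section $a$ is of positive type. We put
\[
  \phi(\la)=1/\ahut(\la),\qquad c(\la)=\phi(\la)/\la ,
\]
so that $H(\la)=c(\la)R(\phi(\la),A)$. The function $\phi$ maps $\CC_+$ into
itself and is real on $(0,\infty)$. The Herglotz representation of such a
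function reads
\begin{equation}\label{eq:herglotz}
  \frac{\phi(\la)}{\la}=\kappa+\int_{[0,\infty)}\frac{d\nu(\xi)}{\la^2+\xi^2},
\end{equation}
with $\kappa\ge0$ and a positive measure $\nu$. In particular, $c$ is
non-increasing on $(0,\infty)$. Part (a) of the next proposition is an
integrated version of \cite[Proposition 2.1(b)]{HJ} that needs no regularity.

\begin{proposition}\label{prop:W}
Let $f\in L^2(\RR_+;Y)$. In each of the following cases
$c(\la)\widehat f(\phi(\la))$ is, for $\Re\la>1$, the Laplace transform of a
function $Wf$ that obeys the stated bound.
\begin{enumerate}
\item If $a$ is sectorial of angle $\theta<\pi/2$, then
\[
  \int_0^\infty e^{-2t}\norm{Wf(t)}^2\,dt
  \le\frac{\phi(2)}{4\cos^2\theta}\,\norm f_{L^2}^2 .
\]
\item If $Y$ is a Hilbert space, the same integral is at most
$\phi(2)\norm f_{L^2}^2$.
\end{enumerate}
\end{proposition}

Both parts rest on the following lemma.

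\begin{lemma}\label{lem:PW}
Let $V$ be holomorphic on $\CC_+$ with values in a Hilbert space. Suppose that
$\norm{\la V(\la)}^2\le u(\la)$ for a harmonic function $u$ on $\CC_+$. Then
$V=\widehat v$ on $\{\Re\la>1\}$, where
$\int_0^\infty e^{-2t}\norm{v(t)}^2\,dt\le u(2)/2$.
\end{lemma}

\begin{proof}
On the half-plane $\Re\la>\eta$ the non-negative harmonic function $u$
dominates the Poisson integral of its boundary values. Evaluating at $2\eta$,
we get for $\eta\ge1$
\[
  \frac1{2\pi}\int_\RR\norm{V(\eta+i\xi)}^2\,d\xi
  \le\frac1{2\pi}\int_\RR\frac{u(\eta+i\xi)}{\eta^2+\xi^2}\,d\xi
  \le\frac{u(2\eta)}{2\eta}\le\frac{u(2)}2 .
\]
The last step is Harnack's inequality. Now apply the Paley--Wiener theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
(a) The function $V(\la)=c(\la)e^{-\phi(\la)\,\cdot}$ takes values in
$L^2(\RR_+)$, and
\[
  \norm{\la V(\la)}^2=\frac{|\phi(\la)|^2}{2\Re\phi(\la)}
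  \le\frac{\Re\phi(\la)}{2\cos^2\theta}.
\]
Let $t\mapsto v_t\in L^2(\RR_+)$ be given by the lemma, and put
$Wf(t)=\int_0^\infty v_t(r)f(r)\,dr$. This function has the required Laplace
transform, and $\norm{Wf(t)}\le\norm{v_t}_{L^2}\norm f_{L^2}$.

(b) Let
\[
  u(\mu)=\frac1\pi\int_\RR\frac{\Re\mu}{|\mu-iy|^2}\,
  y^2\norm{\widehat f(iy)}^2\,dy,\qquad\mu\in\CC_+ .
\]
Apply the Poisson formula and Jensen's inequality to the $H^2$-function
$\mu(1+\eps\mu)^{-1}\widehat f(\mu)$ and let $\eps\to0$. This gives
$\norm{\mu\widehat f(\mu)}^2\le u(\mu)$. By Plancherel's theorem,
$u(p)\le2p\norm f_{L^2}^2$ for $p>0$. The claim follows from the lemma with the
majorant $u\circ\phi$.
\end{proof}

The next lemma says that, in a square summable sense, a $1$-regular kernel of
positive type is close to a constant kernel on each dyadic scale.

\begin{lemma}\label{lem:square}
Let $a$ be $1$-regular, let $\ga(\la)=\phi(\la)^{1/2}\la^{-1/2}$, and put
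\[
  E(r)=\int_{\Re\la=r}|r/\la|^{1/2}\,|\ga'(\la)|\,|d\la| .
\]
Then $\sum_{k\ge0}E(2^k)^2<\infty$.
\end{lemma}

\begin{proof}
We may assume $\nu\ne0$. Let $c_m=c(2^m)$ and
\[
  \Delta_m=c_m-c_{m+1}\asymp\int\frac{4^m\,d\nu(\xi)}{(4^m+\xi^2)^2},
  \qquad\text{so that}\quad\sum_{m\ge0}\Delta_m\le c(1).
\]
For $m\ge k$ let $\Gamma_{k,m}=\{\la:\Re\la=2^k,\ \Im\la\ge0,\
2^m\le|\la|<2^{m+1}\}$. By symmetry it suffices to integrate over these
segments. Regularity gives $|\la c'(\la)|\le K|c(\la)|$, and hence
$|c|\asymp c_m$ on $\Gamma_{k,m}$.

For $\la\in\Gamma_{k,m}$ and $\xi\ge0$ we have $|\la+i\xi|^2\ge4^m+\xi^2$. The
integral of $|\la-i\xi|^{-2}$ over $\Gamma_{k,m}$ is at most $\pi2^{-k}$, and
at most $K2^m\xi^{-2}$ if $\xi\ge2^{m+2}$. In every case it is at most
$K2^{-k}4^m/(4^m+\xi^2)$. Differentiating \eqref{eq:herglotz}, we obtain
$\int_{\Gamma_{k,m}}|c'|\le K2^{m-k}\Delta_m$. Since $\ga^2=c$, the two bounds
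for $c'$ yield
\[
  \int_{\Gamma_{k,m}}|\ga'|
  \le K\min\bigl(c_m^{1/2},\,2^{m-k}\Delta_mc_m^{-1/2}\bigr).
\]
Put $x_m=2^m\Delta_m/c_m$. For $j\in\ZZ$ let
$J_j=\{m\ge0:2^j\le x_m<2^{j+1}\}$ and $D_j=\sum_{m\in J_j}\Delta_m^{1/2}$. Then
\[
  E(2^k)\le K\sum_{m\ge k}\Delta_m^{1/2}
  \min\Bigl(\frac{2^k}{x_m},\frac{x_m}{2^k}\Bigr)^{1/2}
  \le K\sum_{j\in\ZZ}2^{-|k-j|/2}D_j .
\]
If $m\in J_j$ and $n=\min J_j$, then
$\Delta_m=2^{-m}x_mc_m\le2^{1+n-m}\Delta_n$. Hence $D_j^2\le K\Delta_n$. The
sets $J_j$ are disjoint, so $\sum_jD_j^2\le Kc(1)$, and Young's inequality
finishes the proof.
\end{proof}

For $\mu\in\CC_+$ let $s(\cdot,\mu)$ be the continuous solution of
$s+\mu\,a*s=1$. Its Laplace transform is
\begin{equation}\label{eq:shat}
  \widehat s(\la,\mu)=\frac{c(\la)}{\phi(\la)+\mu}.
\end{equation}
We bound it by the classical device of realising $\phi$ by a conservative
system.

\begin{lemma}\label{lem:energy}
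Suppose that $\frac12\le c\le2$ on $(0,\infty)$. Then, for $\mu\in\CC_+$,
\[
  \sup_{t\ge0}|s(t,\mu)|\le2,\qquad
  \Re\mu\int_0^\infty|s(t,\mu)|^2\,dt\le1 .
\]
In particular, if $Ae_n=-\mu_ne_n$ for an orthonormal basis $(e_n)$ of a Hilbert
space $X$, then $S(t)e_n=s(t,\mu_n)e_n$ defines a bounded solution family.
\end{lemma}

\begin{proof}
By \eqref{eq:herglotz} we can write
$c(\la)=\kappa+\int_\RR\xi^2(\la^2+\xi^2)^{-1}\,d\tilde\nu(\xi)$, where
$\tilde\nu$ is a symmetric positive measure, $\kappa\ge\frac12$ and
$\kappa+\tilde\nu(\RR)\le2$. Suppose first that $\tilde\nu$ has compact
support. In $\CC\times L^2(\tilde\nu)$ solve
\[
  \kappa u'=-\mu u-i\int\xi z\,d\tilde\nu,\qquad z'=i\xi(z-u),\qquad
  u(0)=1,\quad z(0)\equiv1 .
\]
Then $\widehat z=\widehat u-(\la\widehat u-1)/(\la-i\xi)$. By the symmetry of
$\tilde\nu$, the first equation becomes
$c(\la)(\la\widehat u-1)=-\mu\widehat u$. Thus $u=s(\cdot,\mu)$. Both
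estimates now follow from
\[
  \frac{d}{dt}\Bigl(\kappa|u|^2+\int|z|^2\,d\tilde\nu\Bigr)=-2\Re\mu\,|u|^2 .
\]
In general, restrict $\tilde\nu$ to $[-n,n]$. The transforms \eqref{eq:shat}
converge pointwise as $n\to\infty$, so the bounds pass to the limit by weak
compactness in $L^2$ and weak$^*$ compactness in $L^\infty$.
\end{proof}

We shall repeatedly combine this lemma with the following standard fact. A
bounded sequence in $L^2(\RR_+)$ converges weakly to $f\in L^2(\RR_+)$ as soon
as its Laplace transforms converge to $\widehat f$ pointwise on $(0,\infty)$.

\section{Conditions for finite-time admissibility}

We begin with the positive results.

\begin{theorem}\label{thm:suff}
Let $a$ be of positive type and suppose that \eqref{eq:V} has a solution
family $S$. Assume one of the following:
\begin{enumerate}
\item $a$ is sectorial of some angle $\theta<\pi/2$;
\item $Y$ is isomorphic to a Hilbert space;
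\item $a$ is $1$-regular and $T$ is analytic (then $S$ always exists).
\end{enumerate}
Then every $C$ that is admissible for $T$ is finite-time admissible for $S$.
\end{theorem}

\begin{proof}
Let $x\in\cD(A)$ with $\norm x\le1$, and let $f=CT(\cdot)x$. Then
$CH(\la)x=c(\la)\widehat f(\phi(\la))$. In cases (a) and (b), uniqueness of the
Laplace transform gives $CS(\cdot)x=Wf$, and Proposition~\ref{prop:W} applies.

In case (c) we have $\norm{\mu R(\mu,A)}\le K$ on $\CC_+$. So the system is
parabolic and $S$ is bounded. Admissibility gives
$\norm{CR(r,A)}\le Kr^{-1/2}$ for $r>0$, and the resolvent identity extends this
to $\norm{CR(\mu,A)}\le K|\mu|^{-1/2}$ on $\CC_+$. Therefore
$G(\mu)=\mu CR(\mu,A)x$ satisfies $\norm{G^{(j)}(\mu)}\le K|\mu|^{1/2-j}$ for
$j\le2$. Put $G_1(\mu)=\mu G'(\mu)-G(\mu)$. Then $z\mapsto G_1(z^2)$ has a
bounded derivative on the convex set $\Sigma_{\pi/4}$, and so is Lipschitz
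there.

For $r>0$ we compare $S$ with a rescaled semigroup and put
\[
  d_r(t)=CS(t)x-CT(t/c(r))x .
\]
Then $\widehat{d_r}(\la)=\la^{-1}\bigl(G(\phi(\la))-G(c(r)\la)\bigr)$ and
\[
  \widehat{d_r}'(\la)=\la^{-2}\bigl(G_1(\phi(\la))-G_1(c(r)\la)\bigr)
  +c'(\la)\,G'(\phi(\la)).
\]
With $\ga$ as in Lemma~\ref{lem:square}, it follows that
\[
  \norm{\widehat{d_r}'(\la)}
  \le K|\la|^{-3/2}|\ga(\la)-\ga(r)|+K|\la|^{-1/2}|\ga'(\la)| .
\]
We integrate over $\Re\la=r$. Write $\ga(\la)-\ga(r)$ as an integral of $\ga'$
along this line, and use Fubini's theorem and
$\int_{|y|}^\infty|r+i\xi|^{-3/2}\,d\xi\le K|r+iy|^{-1/2}$. This bounds the
integral of the first term by a multiple of that of the second. Fourier
inversion gives
\begin{equation}\label{eq:dr}
  te^{-rt}\norm{d_r(t)}\le Kr^{-1/2}E(r),\qquad t>0 .
\end{equation}
We use \eqref{eq:dr} with $r=2^k$ on $[2^{-k-1},2^{-k}]$. With $c_k=c(2^k)$ we
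obtain
\[
  \int_0^1\norm{CS(t)x}^2\,dt\le K\sum_{k\ge0}E(2^k)^2
  +2\int_0^\infty\norm{CT(u)x}^2\sum_{k\in N(u)}c_k\,du ,
\]
where $N(u)=\{k\ge0:\frac12\le2^kc_ku\le1\}$. If $k\in N(u)$ and $n=\min N(u)$,
then $c_k\le2^{1+n-k}c_n$. So the inner sum is at most $4c(1)$, and by
Lemma~\ref{lem:square} the right-hand side is bounded independently of $x$.
For $t\ge1$, \eqref{eq:dr} with $r=1$ gives
$\norm{CS(t)x}\le\norm{CT(t/c(1))x}+Ke^t$.
\end{proof}

In our counterexamples admissibility fails on every time interval, that is,
\begin{equation}\label{eq:fail}
  \sup_{x\in\cD(A),\ \norm x\le1}\ \int_0^\tau\norm{CS(t)x}^2\,dt=\infty
  \qquad\text{for all }\tau>0 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $X$ be a Hilbert space with an orthonormal basis $(e_n)$, and let
$Ae_n=-\mu_ne_n$, where $0<\mu_1\le\mu_2\le\dots$, $\mu_n\to\infty$ and
$\mu_{n+1}/\mu_n\to1$. For a Banach space $Y$ the following are equivalent.
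\begin{enumerate}
\item $Y$ is isomorphic to a Hilbert space.
\item Whenever $a$ is of positive type and \eqref{eq:V} has a solution family
$S$, every $C:X_1\to Y$ that is admissible for $T$ is finite-time admissible
for $S$.
\end{enumerate}
If (a) fails and $\eps>0$, there is a continuous positive definite kernel with
$1-2\eps\le a\le1$ for which \eqref{eq:V} is parabolic, $S$ exists and is
bounded, and some $C:X_1\to Y$ with $\norm C_T<\infty$ satisfies
\eqref{eq:fail}.
\end{theorem}

By Weyl's law, the theorem applies to the Dirichlet Laplacian on any bounded
domain.

The idea of the proof is as follows. A pole of $\phi$ at $i\om$ with residue
$\beta$ adds a multiple of $e^{i\om t-\beta t/\mu}$ to $s(t,\mu)$ when $\mu$ is
much larger than $\om$. Poles with different residues can thus bring together
modes that the semigroup keeps on separate time scales. The residue fixes the
amplitude as well as the damping, so we cannot choose signs freely, but we can
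choose the frequencies. We place them at quadratic residues.

Two lemmas prepare the proof. The first reduces it to a finite construction.
Let $\cP_\eps$ be the set of non-negative sequences $b=(b_n)_{n\ge1}$ with
$\norm b_1\le\eps$. It is a complete metric space for the $\ell^1$-distance.

\begin{lemma}\label{lem:baire}
Let $Ae_n=-\mu_ne_n$ for an orthonormal basis $(e_n)$ of a Hilbert space $X$,
with $\mu_n\in\CC_+$. Let $(a_b)_{b\in\cP_\eps}$ be kernels of positive type
such that, for every $r>0$, $c_b(r)$ lies in $[\frac12,2]$ and depends
continuously on $b$. Let $S_b$ be their solution families, and put
\[
  \Lambda_\tau(b)=\sup\bigl\{\norm{CS_b(\cdot)x}_{L^2(0,\tau;Y)}:
  \norm C_T\le1,\ x\in\operatorname{span}(e_n),\ \norm x\le1\bigr\}.
\]
Assume that
\begin{equation}\label{eq:dense}
  \sup_{b^1\in\cP_\delta}\Lambda_\tau(b^0+b^1)=\infty
\end{equation}
whenever $\tau>0$, $0<\delta<\eps$, and $b^0\in\cP_{\eps-\delta}$ has finite
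support. Then \eqref{eq:fail} holds for some $S=S_b$ and some $C$ with
$\norm C_T<\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:shat} and Lemma~\ref{lem:energy}, $b\mapsto s_b(\cdot,\mu_n)$ is
continuous for the weak topology of $L^2(\RR_+)$. So the finite sums
$CS_b(\cdot)x=\sum x_ns_b(\cdot,\mu_n)Ce_n$ are weakly continuous in $b$, and
$\Lambda_\tau$ is lower semicontinuous. The sets $\{\Lambda_{1/j}>j\}$ are
therefore open, and they are dense by \eqref{eq:dense}. By Baire's theorem they
have a common point $b$. As $\Lambda_\tau$ increases with $\tau$, we have
$\Lambda_\tau(b)=\infty$ for all $\tau>0$.

The admissible operators form a Banach space under $\norm\cdot_T$, because
$\norm{CR(1,A)}\le\norm C_T$ and by Fatou's lemma. For unit vectors
$x\in\operatorname{span}(e_n)$, the maps $C\mapsto CS_b(\cdot)x$ from this space
into $L^2(0,1/j;Y)$ are bounded, but not uniformly so. By the Banach--Steinhaus
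theorem, the operators $C$ that satisfy \eqref{eq:fail} for $\tau=1/j$ form a
residual set. Take $C$ in the intersection of these sets.
\end{proof}

For $\al\in\{0,1\}^d$ let $w_\al(r)=\prod_jr_j^{\al_j}$ be the Walsh function on
$\{-1,1\}^d$, which carries the uniform probability. The second lemma moves the
Walsh system to the circle. It uses Gauss sums and the Fej\'er kernel argument
behind the Marcinkiewicz--Zygmund inequalities \cite[Chapter X]{Zygmund}.

\begin{lemma}\label{lem:gauss}
Let $p_1,\dots,p_d>5$ be distinct primes congruent to $1$ modulo $4$. Put
$M=5p_1\cdots p_d$ and $q_\al=5\prod_jp_j^{\al_j}$ for $\al\in\{0,1\}^d$. There
are trigonometric polynomials $P_\al(\vt)=\sum_{0<n<3M}P_{\al,n}e^{in\vt}$ and
pairwise disjoint sets of integers $E_\al\subseteq[M,2M)$ such that:
\begin{enumerate}
\item $|E_\al|=2\prod_j(p_j-1)^{\al_j}$;
\item $P_{\al,n}=nM^{-1}q_\al^{-1/2}$ for $n\in E_\al$, and $P_{\al,n}=0$ for
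$n\in E_{\al'}$ with $\al'\ne\al$;
\item for all vectors $z_\al$ in a Banach space $Z$,
\[
  \Bignorm{\sum_\al P_\al z_\al}_{L^2(\TT;Z)}
  \le3\,\Bignorm{\sum_\al w_\al z_\al}_{L^2(Z)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_\al(x)=\bigl(\frac{x}{q_\al}\bigr)$ be the Jacobi symbol. For
square-free $q\equiv1\pmod4$ and $u\in\ZZ$, Gauss's formula
\cite[Chapter 3]{IK} states that
$\sum_{x\bmod q}\bigl(\frac xq\bigr)e^{-2\pi iux/q}=\bigl(\frac uq\bigr)\sqrt q$.
Hence
\[
  \widetilde\chi_\al(n):=\frac1M\sum_{x\bmod M}\chi_\al(x)e^{-2\pi inx/M}
\]
equals $\chi_\al(u)q_\al^{-1/2}$ if $n/M=u/q_\al$ in lowest terms, and vanishes
if $n/M$ has any other denominator. Let $E_\al$ consist of the $n\in[M,2M)$
with $\widetilde\chi_\al(n)>0$. These sets are disjoint. The character
$\chi_\al$ equals $1$ on exactly half of the units modulo $q_\al$, which
gives~(a).

Let $F(\vt)=\sum_{|n|<M}(1-|n|/M)e^{in\vt}\ge0$ be the Fej\'er kernel, and let
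$V(\vt)=(e^{iM\vt}+2e^{2iM\vt})F(\vt)$. The $n$th Fourier coefficient of $V$
vanishes unless $0<n<3M$, and equals $n/M$ for $M\le n\le2M$. Define
\[
  P_\al(\vt)=\frac1M\sum_{x\bmod M}\chi_\al(x)\,V(\vt-2\pi x/M).
\]
Then $P_{\al,n}=\widetilde\chi_\al(n)\,n/M$ for $M\le n<2M$, which gives (b).

We have $|V|\le3F$. The weights $M^{-1}F(\vt-2\pi x/M)$ sum to $1$, and each
has integral $1/M$. By Jensen's inequality,
\[
  \Bignorm{\sum_\al P_\al z_\al}_{L^2(\TT;Z)}^2\le\frac9M\sum_{x\bmod M}
  \Bignorm{\sum_\al\prod_{j:\,\al_j=1}\Bigl(\frac x{p_j}\Bigr)z_\al}^2,
\]
where we have dropped the common factor $\bigl(\frac x5\bigr)$. By the Chinese
remainder theorem, the symbols $\bigl(\frac x{p_j}\bigr)$ are independent
symmetric random variables with values in $\{-1,0,1\}$. Condition on the set of
$j$ for which they vanish. The inner sum is then distributed like
$\sum w_\al z_\al$ with those $r_j$ set to zero. Setting $r_j=0$ is the same as
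averaging over $r_j$, which does not increase the norm in $L^2(Z)$. This
proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:suff}, (a) implies (b). Suppose that (a) fails, and let
$0<\eps\le1$.

\smallskip\noindent{\em Step 1: the kernels.} For $b\in\cP_\eps$ put
\[
  c_b(\la)=1+\sum_{n\ge1}b_n\frac{n^2}{\la^2+n^2},\qquad
  \phi_b(\la)=\la c_b(\la).
\]
Both $\phi_b$ and $1/\phi_b$ map $\CC_+$ into itself. Applying
\eqref{eq:herglotz} to $1/\phi_b$, we get
\[
  \frac1{c_b(r)}=\kappa'r^2+\int_{[0,\infty)}\frac{r^2}{r^2+\xi^2}\,d\nu'(\xi).
\]
Letting $r\to\infty$ and $r\to0$ shows that $\kappa'=0$ and that $\nu'$ is a
probability measure with $\nu'(\{0\})=(1+\norm b_1)^{-1}$. So $1/\phi_b$ is the
Laplace transform of $a_b(t)=\int\cos(\xi t)\,d\nu'(\xi)$. This kernel is
continuous and positive definite, and $1-2\eps\le a_b\le1$. The system is
parabolic because $|1+\mu_n\ahut_b(\la)|\ge1$, and it has a bounded solution
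family by Lemma~\ref{lem:energy}. By Lemma~\ref{lem:baire} it remains to prove
\eqref{eq:dense}. Fix $\tau$, $\delta$ and $b^0$ as in that lemma.

\smallskip\noindent{\em Step 2: the vectors.} There are arbitrarily large
numbers $D$ for which one can find $d$ and $y_\al\in Y$, $\al\in\{0,1\}^d$, with
\[
  \sum_\al\norm{y_\al}^2=1,\qquad\Bignorm{\sum_\al w_\al y_\al}_{L^2(Y)}=D .
\]
Otherwise the normalised Walsh matrices would be uniformly bounded on the
spaces $\ell^2_{2^d}(Y)$. They are their own inverses, so we would have
$\norm{\sum w_\al y_\al}_{L^2(Y)}^2\asymp\sum\norm{y_\al}^2$ for all $d$ and
$y_\al$. In particular $Y$ would have type $2$ and cotype $2$. By Kwapie\'n's
theorem \cite{Kwapien}, such a space is isomorphic to a Hilbert space.

Fix such $D$, $d$ and $y_\al$. By duality there are $y_\al^*\in Y^*$ with
\[
  \Bignorm{\sum_\al w_\al y_\al^*}_{L^2(Y^*)}=1,\qquad
  \sum_\al\langle y_\al,y_\al^*\rangle=D .
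\]
We define $y_k$, $y_k^*$ and $w_k$ for $k\in\ZZ^d$ by reducing $k$ modulo $2$.
Let
\[
  I=\{0,\dots,2d-1\}^d,\qquad I'=\{1,\dots,2d-1\}^d,\qquad
  \Phi(u)=u^{1/2}\int_1^2e^{-ut}\,dt .
\]
Since $\Phi$ vanishes at $0$ and at $\infty$, we can fix $Q>4$ such that
\begin{equation}\label{eq:Q}
  \sup_{u\notin(1/Q,Q)}\Phi(u)\sum_{k\in I}\sum_{l\in I'}\sum_\al
  |\langle y_k,y^*_{l-\al}\rangle|\le\tfrac12\Phi(1)\,|I'|\,D .
\end{equation}

\smallskip\noindent{\em Step 3: the poles.} Choose primes $p_j>d$ as in
Lemma~\ref{lem:gauss}. Put $\rho_j=p_j/(p_j-1)^2$ and
$\rho^l=\prod_j\rho_j^{l_j}$. We let the primes grow so fast that
$\rho_j^{-1}\ge Q\prod_{i<j}\rho_i^{-2d}$. Then
\begin{equation}\label{eq:lac}
  \rho^{l-l'}\notin(1/Q,Q)\qquad\text{for distinct }l,l'\in\{0,\dots,2d\}^d .
\end{equation}
Put $\si_l=\si\rho^l$, with $\si$ so large that the disjoint intervals
$[1/\si_l,2/\si_l]$, $l\in I'$, lie in $(0,\tau)$. Let $h_l$ be $\si_l^{1/2}$
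times the indicator function of the $l$th interval. Finally, put
\[
  B=2^{-d-3}\delta M^2,\qquad\beta_\al=B\rho^\al,\qquad m_k=B/\si_k ,
\]
so that $\beta_\al/m_k=\si_{k+\al}$.

From now on only one parameter varies, an integer $\Omega\to\infty$. Let
$b^1_{n\Omega}=2\beta_\al/n^2$ for $n\in E_\al$, and let all other entries of
$b^1$ be zero. By Lemma~\ref{lem:gauss}(a), and since $p_j>d$,
\[
  \norm{b^1}_1\le\frac{2B}{M^2}\sum_\al|E_\al|\rho^\al
  =\frac{4B}{M^2}\prod_{j=1}^d\Bigl(2+\frac1{p_j-1}\Bigr)
  \le\frac{4B}{M^2}\,2^{d+1}=\delta .
\]
For $b=b^0+b^1$ we have
\begin{equation}\label{eq:poles}
  \phi_b(\la)=\phi_{b^0}(\la)+\Omega^2\sum_\al\beta_\al\sum_{n\in E_\al}
  \Bigl(\frac1{\la-in\Omega}+\frac1{\la+in\Omega}\Bigr).
\end{equation}

\smallskip\noindent{\em Step 4: the observation.} By the assumption on
$(\mu_n)$ we can pick, for $k\in I$, terms $\mu^{(k)}$ of this sequence with
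$\mu^{(k)}/\Omega^2\to m_k$. Let $e^{(k)}$ be the corresponding basis vectors.
By \eqref{eq:lac}, any two of the $\mu^{(k)}$ differ by a factor of at least $4$
when $\Omega$ is large. Let $Ce^{(k)}=(\mu^{(k)})^{1/2}y_k/\norm{y_k}$ if
$y_k\ne0$, and let $C$ vanish on all other basis vectors. The triangle
inequality and Schur's test give
\[
  \norm C_T^2\le\max_{k\in I}\sum_{k'\in I}
  \frac{(\mu^{(k)}\mu^{(k')})^{1/2}}{\mu^{(k)}+\mu^{(k')}}
  \le\sum_{j\in\ZZ}2^{-|j|}=3 .
\]
Let $x=\sum_{k\in I}\norm{y_k}e^{(k)}$. Then $\norm x^2=d^d$ and
\[
  CS_b(t)x=\sum_{k\in I}u_k(t)y_k,\qquad\text{where}\quad
  u_k(t)=(\mu^{(k)})^{1/2}s_b(t,\mu^{(k)}).
\]
By Lemma~\ref{lem:energy}, $\norm{u_k}_{L^2}\le1$.

Fix $z>0$ and an integer $n\ge1$. By \eqref{eq:poles},
$\phi_b(z+in\Omega)=\beta\Omega^2/z+O(\Omega)$, where $\beta=\beta_\al$ if
$n\in E_\al$, and $\beta=0$ if $n$ lies in none of these sets. So
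\eqref{eq:shat} gives
\[
  \widehat{u_k}(z+in\Omega)\longrightarrow
  \frac{m_k^{1/2}}{in}\,\frac{\beta}{\beta+m_kz}.
\]
Consequently, weakly in $L^2(\RR_+)$,
\begin{equation}\label{eq:weak}
  e^{-in\Omega t}u_k(t)\longrightarrow
  \begin{cases}
    \dfrac{\beta_\al^{1/2}}{in}\,\si_{k+\al}^{1/2}\,e^{-\si_{k+\al}t},
      & n\in E_\al,\\[2mm]
    0,& n\notin\bigcup_\al E_\al .
  \end{cases}
\end{equation}

\smallskip\noindent{\em Step 5: the lower bound.} We test the output against
\[
  g(t)=\sum_{l\in I'}h_l(t)\sum_\al P_\al(-\Omega t)\,y^*_{l-\al}.
\]
Note that $\sum_\al w_\al y^*_{l-\al}=w_l\sum_\al w_\al y_\al^*$ has norm $1$.
The $h_l$ have disjoint supports, so periodicity and Lemma~\ref{lem:gauss}(c)
give
\[
  \lim_{\Omega\to\infty}\norm g^2_{L^2(0,\tau;Y^*)}
  =\sum_{l\in I'}\Bignorm{\sum_\al P_\al y^*_{l-\al}}^2_{L^2(\TT;Y^*)}
  \le9|I'| .
\]
By parts (a) and (b) of the same lemma,
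\[
  \sum_{n\in E_\al}P_{\al,n}\frac{\beta_\al^{1/2}}n
  =\frac{|E_\al|\,\beta_\al^{1/2}}{Mq_\al^{1/2}}
  =\Bigl(\frac{2^{-d}\delta}{10}\Bigr)^{1/2},
\]
independently of $\al$. Together with \eqref{eq:weak}, and the vanishing of
$P_{\al,n}$ on $E_{\al'}$ for $\al'\ne\al$, this yields
\[
  \lim_{\Omega\to\infty}\int_0^\tau\langle CS_b(t)x,g(t)\rangle\,dt
  =-i\Bigl(\frac{2^{-d}\delta}{10}\Bigr)^{1/2}
  \sum_{k\in I}\sum_{l\in I'}\sum_\al
  \Phi(\rho^{k+\al-l})\langle y_k,y^*_{l-\al}\rangle .
\]
For $l\in I'$, the points $l-\al$ lie in $I$ and represent each class modulo
$2$ once. So the terms with $k=l-\al$ contribute $\Phi(1)|I'|D$ to the triple
sum. By \eqref{eq:lac} and \eqref{eq:Q}, the other terms contribute at most half
as much in modulus. For large $\Omega$, and with absolute constants, we
conclude that
\[
  \Lambda_\tau(b)\ge
  \frac{\norm{CS_b(\cdot)x}_{L^2(0,\tau;Y)}}{\sqrt3\,d^{d/2}}
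  \ge\frac{\delta^{1/2}D}K\Bigl(\frac{|I'|}{(2d)^d}\Bigr)^{1/2}
  \ge\frac{\delta^{1/2}D}{K},
\]
since $(1-\frac1{2d})^d\ge\frac12$. As $D$ is arbitrarily large,
\eqref{eq:dense} follows.
\end{proof}

\section{Examples}

By Theorem~\ref{thm:suff}(c), the kernels of Theorem~\ref{thm:main} are not
$1$-regular. Our first example shows that, if the semigroup is not analytic,
even $k$-regularity for every $k$ does not suffice at the angle $\pi/2$. Here we
do not require parabolicity, and we do not determine the exact class of output
spaces for which such examples exist.

\begin{theorem}\label{thm:regular}
Let $X=\ell^2$ and $Ae_n=(-1+i\sqrt n)e_n$, and let $Y=L^q(\TT)$ with
$2<q<\infty$. For every $\eps>0$ there is a continuous positive definite kernel
$a$ with $|a-1|\le\eps$, $k$-regular for all $k$, for which $S$ exists and is
bounded, and some $C$ with $\norm C_T<\infty$ satisfies \eqref{eq:fail}.
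\end{theorem}

\begin{proof}
Let $m$ be a smooth even probability density supported in $[-1,1]$. Then
$\psi(t)=\int\cos(\xi t)m(\xi)\,d\xi$ is a Schwartz function, and
\[
  B(z):=z\widehat\psi(z)=1+\widehat{\psi'}(z)
  =\int\frac{z^2}{z^2+\xi^2}\,m(\xi)\,d\xi .
\]
For $j\ge1$, $(z\frac d{dz})^jB$ is the Laplace transform of an integrable
function. So all the functions $z^jB^{(j)}(z)$, $j\ge0$, are bounded on $\CC_+$.
We may assume that $\eps\sup_{\CC_+}|B|\le\frac12$; in particular
$\eps\le\frac12$. For $b\in\cP_\eps$ put
\[
  a_b(t)=1+\sum_{n\ge1}b_n\psi(nt),\qquad\text{so that}\quad
  \la\ahut_b(\la)=1+\sum_{n\ge1}b_nB(\la/n).
\]
These kernels are positive definite and satisfy $|a_b-1|\le\eps$. Since
$|\la\ahut_b(\la)-1|\le\frac12$, they are $k$-regular for all $k$, and
Lemmas~\ref{lem:energy} and~\ref{lem:baire} apply. We verify \eqref{eq:dense}
with the sequence $b^1$ whose only non-zero entry is $b^1_\Omega=\delta$, where
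$\Omega\to\infty$. Let $b=b^0+b^1$.

The function $B$ extends holomorphically to $|z|>1$, with $B(z)=1+O(z^{-2})$.
For $y>1$ put
\[
  f(y)=\frac y{1+\norm{b^0}_1+\delta B(iy)} .
\]
This function is real. Near infinity it has a Laurent expansion
$\kappa_1y-\kappa_2y^{-1}+\cdots$ with $\frac23\le\kappa_1\le1$ and
$\kappa_2>0$. So there is $y_0>1$ such that, for $y\ge y_0$, we have $f''(y)<0$
and both $f'(y)$ and $f(y)/y$ lie in $[\frac12,2]$. Fix $y\ge y_0$ and $z>0$.
At $\la=z+i\Omega y$ we have
$\la\ahut_b(\la)=1+\norm{b^0}_1+\delta B(\la/\Omega)+O(\Omega^{-2})$, and
Taylor's formula gives
\[
  \phi_b(z+i\Omega y)=i\Omega f(y)+f'(y)z+O(\Omega^{-1}).
\]
Fix $N$, and let $y_k=y_0+k$ for $1\le k\le N$. Since
$\sqrt{n+1}-\sqrt n\to0$, there are basis vectors $e^{(k)}$ with
$Ae^{(k)}=(-1+i\xi_k)e^{(k)}$ and $\xi_k=\Omega f(y_k)+o(1)$. By
\eqref{eq:shat} and Lemma~\ref{lem:energy}, weakly in $L^2(\RR_+)$,
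\begin{equation}\label{eq:weak2}
  e^{-i\Omega y_kt}s_b(t,1-i\xi_k)\longrightarrow
  \frac{f(y_k)}{y_kf'(y_k)}\,e^{-t/f'(y_k)}\ \ge\ \tfrac14e^{-2t}.
\end{equation}

Let $Ce^{(k)}$ be the function $e^{ik\vt}$, let $C$ vanish on the other basis
vectors, and let $x=N^{-1/2}\sum_ke^{(k)}$. The function
$g(t)=\sum_ke^{-i\Omega y_kt}e^{-ik\vt}$ is, up to a unimodular factor, a
translated Dirichlet kernel. Hence $\norm{g(t)}_{L^{q'}}\le KN^{1/q}$. We pair
$CS_b(\cdot)x$ with $g$ over $(0,\tau)$ and use \eqref{eq:weak2}. For large
$\Omega$ this gives
\[
  \norm{CS_b(\cdot)x}_{L^2(0,\tau;Y)}\ge K^{-1}N^{1/2-1/q},
\]
where $K$ depends only on $q$ and $\tau$.

To estimate $\norm C_T$ we use Zygmund's $L^4$ argument \cite{Zygmund74}. Let
$\sum|z_k|^2\le1$ and $u(t)=\sum_kz_ke^{i\xi_kt}e^{ik\vt}$. Then
\[
  \int_0^\infty2e^{-2t}\norm{u(t)}_{L^4}^4\,dt=\sum_{k+l=k'+l'}
  \frac{2\,z_kz_l\overline{z_{k'}z_{l'}}}{2-i(\xi_k+\xi_l-\xi_{k'}-\xi_{l'})} .
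\]
As $f$ is strictly concave, the denominator tends to infinity with $\Omega$
unless $\{k,l\}=\{k',l'\}$. So the sum is at most $3$ for large $\Omega$,
uniformly in $(z_k)$. If $q\le4$, H\"older's inequality gives $\norm C_T\le1$.
If $q>4$, we also use $\norm{u(t)}_{L^\infty}\le N^{1/2}$ and get
$\norm C_T\le N^{1/2-2/q}$. Thus
$\Lambda_\tau(b)\ge K^{-1}N^{\min(1/2-1/q,\,1/q)}$ for large $\Omega$. Since $N$
is arbitrary, \eqref{eq:dense} follows.
\end{proof}

The second example stays within the hypotheses of Theorem~\ref{thm:HJ}. For
$\theta<\pi/2$ let $\cK(\theta)$ be the least constant such that
\[
  \Bigl(\int_0^\infty e^{-2t}\norm{CS(t)x}^2\,dt\Bigr)^{1/2}
  \le\cK(\theta)\,\ahut(2)^{-1/2}\,\norm C_T\,\norm x,\qquad x\in\cD(A),
\]
for all $X$, $Y$, $A$, $C$ and all $1$-regular kernels of angle $\theta$. No
bound is imposed on the regularity constant. The factor $\ahut(2)^{-1/2}$ makes
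the inequality invariant when $a$ and $A$ are replaced by $ra$ and $A/r$.

\begin{theorem}\label{thm:constant}
There is an absolute constant $K$ such that, for all $\theta<\pi/2$
sufficiently close to $\pi/2$,
\[
  \frac1{K\cos\theta}\le\cK(\theta)\le\frac1{2\cos\theta}.
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:W}(a). For the lower bound, let $N$ be
the largest integer such that $\beta:=1-1/N\le2\theta/\pi$. Then $N$ is large
and $N\asymp1/\cos\theta$. All constants below are absolute. Put
$\Omega=64^N$, $\om_n=2^n\Omega$, and
\[
  \psi(\la)=\la+\sum_{n=1}^N\frac{\om_n^2}N
  \Bigl(\frac1{\la-i\om_n}+\frac1{\la+i\om_n}\Bigr),\qquad
  \phi(\la)=\psi(\la+1)^\beta .
\]
The rational function $\psi$ maps $\CC_+$ into itself. For $\Re\la\ge-\frac12$
we have $1/\phi(\la)=(\la+1)^{-\beta}+O(|\la|^{-2})$ at infinity, so $1/\phi$ is
the Laplace transform of a real integrable kernel $a$. This kernel is sectorial
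of angle $\theta$, and $\phi(2)\le9$. It is $1$-regular because
$\la\psi'(\la+1)/\psi(\la+1)$ is bounded on $\CC_+$.

Let $Z$ be a finite-dimensional normed space and $Y=Z^*$. Let $T$ be the
nilpotent left shift on $X=L^2(0,1;Y)$, and let $Cf=f(0)$. Then $\norm C_T=1$,
the system is parabolic, and
$CH(\la)f=c(\la)\int_0^1e^{-\phi(\la)r}f(r)\,dr$. Given finitely many
$z_j\in Z$ and $\la_j$ with $\Re\la_j>1$, put
\[
  g(t)=e^t\sum_je^{-\la_jt}z_j,\qquad
  g^\sharp(r)=\sum_jc(\la_j)e^{-\phi(\la_j)r}z_j .
\]
For $f\in\cD(A)$ we have
$\int_0^\infty\langle e^{-t}CS(t)f,g(t)\rangle\,dt
=\int_0^1\langle f(r),g^\sharp(r)\rangle\,dr$. Hence
\begin{equation}\label{eq:dual}
  \norm{g^\sharp}_{L^2(0,1;Z)}\le3\,\cK(\theta)\norm g_{L^2(\RR_+;Z)} .
\end{equation}

Let $Z$ consist of the $N$-tuples of trigonometric polynomials of degree at
most $3N$, normed by the maximum of their $L^1(\TT)$-norms. The index $j$ runs
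over the triples $(m,n,k)$ with $1\le m,n\le N$ and $N<k<3N$. Put
$F_k=1-|k-2N|/N$ and
\[
  \la_j=-1+i\om_n+4^{m+n}(1+ik).
\]
Let $z_j$ have $2^{m+n}F_ke^{ik\vt}$ as its $m$th coordinate and zeros
elsewhere. Translates of the Fej\'er kernel have $L^1$-norm $1$, so
$\norm{g(t)}_Z\le\sum_{l=2}^{2N}2^le^{-4^lt/2}$. Therefore
\begin{equation}\label{eq:gupper}
  \norm g^2_{L^2(\RR_+;Z)}\le12N .
\end{equation}

At the point $\la_j+1$, the pole $i\om_n$ contributes $\mu_m/(1+ik)$ to $\psi$,
where $\mu_m=4^{-m}\Omega^2/N$. The other terms have total modulus at most
$6\om_N$. With $\zeta(y)=(1+iy)^{-\beta}$ it follows that
\[
  \phi(\la_j)=\mu_m^\beta\,\zeta(k)\bigl(1+O(2^{-N})\bigr),\qquad
  \la_j=i\om_n\bigl(1+O(2^{-N})\bigr).
\]
Note that $|\zeta|\asymp1/N$ on $[N,3N]$, and that
$2^{m+n}/\om_n=(N\mu_m)^{-1/2}$ does not depend on $n$. So, for
$N^2\le u\le2N^2$, the $m$th coordinate of $g^\sharp(u\mu_m^{-\beta})$ is
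\begin{equation}\label{eq:gsharp}
  -iN^{1/2}\mu_m^{\beta-1/2}\bigl(h_u+O(N2^{-N})\bigr),\qquad
  h_u(\vt)=\sum_kF_k\,\zeta(k)e^{-u\zeta(k)}e^{ik\vt}.
\end{equation}

We claim that $\norm{h_u}_{L^1}\ge K^{-1}N^{-1/2}$. On $[N,3N]$ we have
$\arg(1+iy)=\pi/2+O(1/N)$. Since $\beta=1-1/N$, this gives
\[
  0\le\Re\zeta\le KN^{-2},\quad|\zeta'|\le KN^{-2},\quad
  |\Re\zeta'|\le KN^{-3},\quad-\Im\zeta''\asymp N^{-3}.
\]
So the amplitudes $F_k\zeta(k)e^{-u\Re\zeta(k)}$ have modulus $\asymp F_k/N$ and
total variation at most $K/N$. In particular
$\norm{h_u}_{L^2}^2\ge(KN)^{-1}$. The phase $y\vt-u\Im\zeta(y)$ has second
derivative $\asymp1/N$. By van der Corput's second derivative test
\cite[Section V.4]{Zygmund}, its exponential sums over subintervals of $[N,3N]$
are at most $KN^{1/2}$ in modulus. Summation by parts gives
$\norm{h_u}_{L^\infty}\le KN^{-1/2}$. The claim follows from
$\norm{h_u}_{L^2}^2\le\norm{h_u}_{L^1}\norm{h_u}_{L^\infty}$.

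The intervals $\mu_m^{-\beta}[N^2,2N^2]$, $1\le m\le N$, lie in $(0,1)$, and
they are disjoint because $4^\beta>2$. Also
$\mu_m^{\beta-1}\ge\Omega^{-2/N}=64^{-2}$. Thus \eqref{eq:gsharp} gives
\[
  \norm{g^\sharp}^2_{L^2(0,1;Z)}\ge\frac1K\sum_{m=1}^N
  N\mu_m^{2\beta-1}\cdot\frac1N\cdot N^2\mu_m^{-\beta}\ge\frac{N^3}K .
\]
With \eqref{eq:dual} and \eqref{eq:gupper} we obtain $\cK(\theta)\ge N/K$.
\end{proof}

\end{document}
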